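# NSM Needs a Loose Lipschitz Estimate to Dominate the Nearest Neighbor Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nonlinear Set Membership (NSM) regressor is worst-case optimal when given the exact Lipschitz constant, and it tends to the nearest neighbor (NN) regressor as that constant is inflated. We ask which safety factors $L$ make NSM more accurate than NN in mean square for *every* Lipschitz target. For $N$ uniform samples on the $d$-sphere, let $m=\min\{d,\log N\}$. We show that a factor of order $\sqrt m$ is necessary and sufficient, for all $d,N\ge2$. Above this order, NSM strictly beats NN on every non-constant target. Below it, the largest ratio between their risks is $\exp(\Theta(m/L^2))$, so the exact constant can be exponentially worse than an infinite one. On every convex body, a single safety factor works for all targets and sample sizes. In one variable none is needed.

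## 1 Introduction

Samples of a Lipschitz function confine its graph between a ceiling and a floor. Predicting their midpoint is known as Nonlinear Set Membership (NSM) regression [1] or Lipschitz interpolation [2], and goes back to Sukharev [3]. With the exact constant, this prediction minimizes the largest error over all functions consistent with the data.

Later analyses mostly concern uniform or worst-case errors. The expected worst-case error under random sampling is studied in [4]. Uniform convergence rates under bounded noise are proved in [5] for every valid Lipschitz estimate, and uniform guarantees for a locally averaged variant are given in [6]. In [7], the estimate is tuned by validation. These works do not determine how the mean squared error on a given target depends on the estimate. Asymptotic risk comparisons with nearest neighbor methods exist for other interpolating rules [8].

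The closest work to ours is that of Maddalena and Jones [9]. They show that NSM converges to the nearest neighbor (NN) regressor as the estimate grows, and leave aside the distance from either model to the ground-truth. Since NSM starts at an optimal model and ends at a crude one, one might expect it to stay ahead of its limit all along. This leads us to ask: *which Lipschitz estimates guarantee that NSM is more accurate than the NN regressor it converges to?*

Contributions: In high dimension, only loose estimates do. Let $L$ be the ratio of the estimate to the true constant, and let $m=\min\{d,\log N\}$. On the sphere, NSM strictly dominates NN once $L\ge C\sqrt m$, and its risk is monotonic from there on (Theorem 1). For $L\le c\sqrt m$, it loses a factor $\exp(\Theta(m/L^2))$ on the least favorable target (Theorem 2). In that range, its largest risk over the Lipschitz class *decreases* like $1/L^2$ (Theorem 3). We then treat convex bodies (Theorem 4) and the univariate case (Theorem 5).

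## 2 Preliminaries

*Notation:* The letters $c,C$ denote positive absolute constants that may change from line to line. We write $A\lesssim B$ or $A=O(B)$ if $|A|\le CB$, and $A\asymp B$ if $A\lesssim B\lesssim A$. The $\mathcal L^q$ norm is $\|\cdot\|_q$. The domain $X$ is either the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$ with its geodesic distance, or a convex body in $\mathbb R^d$ with the Euclidean distance. We call the distance $\rho$ and the uniform probability measure $\mu$.

*The dataset:* We observe $y_n=f(x_n)$ for $n=1,\dots,N$, where $N\ge2$.

**Assumption 1.** The points $x_1,\dots,x_N$ and the query $x$ are independent with law $\mu$.

**Assumption 2.** The target $f$ belongs to the class $\mathcal F$ of non-constant $1$-Lipschitz functions.

The constant $1$ is a normalization, under which the Lipschitz estimate $L\ge1$ is also the safety factor.

*The NN regressor:* Relabel the data so that $x_1$ is the point nearest to $x$, which is almost surely unique. Then $f_\infty(x):=y_1$. We set
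$$r:=\rho(x,x_1),\qquad s_n:=\rho(x,x_n)-r,\qquad \delta_n:=y_n-y_1,\qquad g:=y_1-f(x).$$

*The NSM regressor:* The prediction $f_L(x)$ is the average of $\min_n(y_n+L\rho(x,x_n))$ and $\max_n(y_n-L\rho(x,x_n))$. Equivalently,
$$f_L(x)=y_1+\tfrac12\max_n(\delta_n-Ls_n)-\tfrac12\max_n(-\delta_n-Ls_n).\tag{1}$$
If $f\ge0$, the last maximum is at most $y_1$, and so
$$f_L(x)\ge\tfrac12\max_n(y_n-Ls_n).\tag{2}$$

*The risk:* Let $R_L(f):=\mathbb E(f_L(x)-f(x))^2$ for $1\le L\le\infty$. The squared error is bounded and uniformly Lipschitz in $L$. Hence $R_L\to R_\infty$, the map $L\mapsto R_L$ is Lipschitz, and $R_L'=\mathbb E\,\partial_L(f_L(x)-f(x))^2$ for almost every $L$. Here $\partial_L$ is the right derivative.

## 3 Theoretical results

### 3.1 Main findings

We first isolate the samples that make the two regressors differ.

**Definition 1.** An index $n$ is *active* if $|\delta_n|>Ls_n$. Let $z_n$ be the point at distance $r$ from $x$ on the shortest path to $x_n$, and let $\Delta_n:=f(z_n)-y_1$.

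The queries with no active index form the plateau cells $\mathtt B^n$ of [9]. Since $|\delta_n-\Delta_n|\le s_n$, formula (1) gives
$$|f_L(x)-y_1|\le\tfrac12\max_n(|\delta_n|-Ls_n)\le\tfrac12\max_{n\text{ active}}|\Delta_n|,\tag{3}$$
where an empty maximum is zero. For $L\ge2$, every active index satisfies $s_n\le|\Delta_n|/(L-1)\le2|\Delta_n|/L$. Define
$$\phi(s,\delta):=-s\Big(g\operatorname{sgn}\delta+\frac{|\delta|-Ls}2\Big)\mathbf 1\{|\delta|>Ls\},\qquad \psi(\Delta):=\frac{(|g|+|\Delta|)|\Delta|}L.$$

**Proposition 1.** *Let $L\ge8$. Then*
$$\Big|\partial_L(f_L(x)-f(x))^2-\sum_{n\ge2}\phi(s_n,\delta_n)\Big|\lesssim\sum_{n\ne j\text{ both active}}\psi(\Delta_n).\tag{4}$$
*If $\delta(\cdot)$ is continuous and $|\delta(s)-\Delta|\le s$, then $\phi(s,\delta(s))$ is $O(\psi(\Delta))$, vanishes for $s>2|\Delta|/L$, and satisfies*
$$L^2\int_0^{2|\Delta|/L}\phi(s,\delta(s))\,ds=-\tfrac12g\Delta|\Delta|-\tfrac1{12}|\Delta|^3+O\big(|\Delta|\psi(\Delta)\big).\tag{5}$$

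*Proof:* If at most one index is active, the left side of (4) is zero by (1). Otherwise, use $|f_L(x)-f(x)|\le|g|+\max|\Delta_n|$ and $|\partial_Lf_L(x)|\le\max|\Delta_n|/L$, with maxima over active indices. Together with $|\phi(s_n,\delta_n)|\lesssim\psi(\Delta_n)$, this gives (4).

The support and size of $\phi(s,\delta(s))$ follow from $|\delta(s)|\le|\Delta|+s$. For constant $\delta(s)=\Delta$, formula (5) holds without an error term. In general, $\delta(s)$ has the sign of $\Delta$ on the range of integration. The indicators for $\delta(s)$ and $\Delta$ differ only if $|\Delta|/(L+1)\le s\le|\Delta|/(L-1)$, so the part of the integral involving $g$ changes by $O(|g|\Delta^2/L^3)$. The rest of the integrand changes by at most $s^2/2$, which integrates to $O(|\Delta|^3/L^3)$. $\square$

The sign of the main term comes from a symmetry. Exchanging $z_1$ and $z_n$ sends $(g,\Delta)$ to $(g+\Delta,-\Delta)$. Under any measure invariant under this exchange,
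$$\int\Big(-\tfrac12g\Delta|\Delta|-\tfrac1{12}|\Delta|^3\Big)=\Big(\tfrac14-\tfrac1{12}\Big)\int|\Delta|^3=\tfrac16\int|\Delta|^3.\tag{6}$$
The difficulty is to bound all error terms by a small *multiple* of this quantity, which can be arbitrarily small over $\mathcal F$.

For the rest of this subsection, $X=\mathbb S^d$ with $d\ge2$, and $m:=\min\{d,\log N\}$. Let $F(r)$ be the measure of a cap of radius $r$, with $F=1$ beyond $\pi$. Its density is $p(r)=c_d\sin^{d-1}r$, where $c_d\asymp\sqrt d$. Define $r_0\le\pi/2$ by $F(r_0)=1/N$, and introduce the following functions of $r$:
$$\tau:=\frac{\sin r}{\sqrt d},\qquad\kappa:=1+\sqrt d\,|\cos r|,\qquad T:=NF(r),\qquad h:=\frac{(N-1)p(r)}{1-F(r)}.$$
Inside an expectation they are evaluated at the random nearest neighbor distance. Since $p(r+s)/p(r)=(\cos s+\sin s\cot r)^{d-1}$, Bernoulli's inequality and $1+a\le e^a$ give, for $r+s\in[0,\pi]$,
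$$1-v-v^2\le w(s):=\frac{p(r+s)}{p(r)}\le e^v,\qquad v:=\kappa|s|/\tau.\tag{7}$$
The next proposition collects standard cap estimates and their consequences.

**Proposition 2.**

*(a) $h\tau\asymp\kappa T$.*

*(b) If $0<a\le\pi/2$, $0\le\eta\le\frac12\cos a$ and $0\le s\le a$, then $F(a+\eta)\ge F(a)(1+\frac12\eta\cot a)^d$ and $F(a-s)\le F(a)e^{-ds\cot a}$.*

*(c) $\kappa(r_0)\gtrsim\sqrt m$ and $r\le2(1+T)r_0$. The event $\mathcal E:=\{\frac12\le T\le1\}$ has probability at least $\frac18$, and on it $r_0/2\le r\le r_0$.*

*(d) $\mathbb Ee^{a\kappa^2}\le e^{Cam}$ for $0\le a\le\frac18$. For each fixed $q$, $\|T\|_q\lesssim1$ and $\|\kappa\|_q\lesssim\sqrt m$. Also, $\|Tr/\sin^2r\|_{3/2}\lesssim1/r_0$.*

*Proof:* (a) Let $r\le\pi/2$. From $F(r)\cos r\le\int_0^rp(s)\cos s\,ds$ we get $p/F\ge d\cot r$. From $\sin(r-s)\le\sin r\cos s$ we get $F\lesssim p/\sqrt d$. Together these give $\tau p\gtrsim\kappa F$. Conversely, (7) gives $p(r-s)\ge p(r)/2$ for $0\le s\le\tau/(4\kappa)$. By symmetry about $\pi/2$,
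$$\kappa\min\{F,1-F\}\asymp\tau p\asymp\sin^dr\quad\text{on }(0,\pi),\tag{8}$$
and (a) follows.

(b) The bound $p/F\ge d\cot r$ says that $F/\sin^d$ is nondecreasing on $(0,\pi/2]$. Now use $a+\eta\le\pi/2$, $\sin(a+\eta)\ge\sin a+\frac12\eta\cos a$ and $\sin(a-s)\le\sin a-s\cos a$.

(c) If $\cos r_0\ge\frac12$, then $\kappa(r_0)\ge\sqrt d/2$. Otherwise (8) gives $1/N\gtrsim e^{-2\kappa(r_0)^2}$, so $\kappa(r_0)^2\gtrsim\log N$. By convexity, $F(r)/r$ increases on $(0,\pi/2]$, which yields the comparisons of $r$ with $r_0$. Finally, $\mathbb P(T>t)=(1-t/N)^N$ for $t\le N$, so $\mathbb P(\mathcal E)\ge\frac12-\frac1e$.

(d) The moments of $T$ follow from $\mathbb P(T>t)\le e^{-t}$. By (8), the distance $\varrho$ to a single uniform point satisfies $\mathbb P(\sqrt d|\cos\varrho|>t)\lesssim e^{-t^2/2}$. Summing over the samples, and also using $\kappa^2\le4d$, we get
$$\mathbb Ee^{\kappa^2/8}\le\min\{CN,e^{d/2}\}\le e^{Cm}.$$
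Jensen's inequality handles smaller $a$, and $a=1/(16m)$ gives the moments of $\kappa$.

For $r\le\pi/2$, we have $Tr/\sin^2r\lesssim T/r\le(1+T)/r_0$. For $r>\pi/2$, the density $Np(1-F)^{N-1}$ of $r$ is $O(N2^{-N}\sqrt d\sin^{2d-1}r)$. This range therefore contributes $O(N^{5/2}2^{-N}\sqrt d\int_0^\pi\sin^{2d-4}r\,dr)=O(1)$ to the moment of order $3/2$. $\square$

Next we control the increments of $f$. For a unit vector $u\perp x$, let $z(r,u):=x\cos r+u\sin r$. Fix $r\in(0,\pi)$, let $x$ be uniform, and let $u,u'$ be independent uniform directions at $x$. Put
$$\Delta:=f(z(r,u'))-f(z(r,u)),\qquad\xi:=|\Delta|/\tau,$$
$$D_q(r):=\|\Delta\|_q,\qquad\omega_q(r):=\|f(z(r,u))-f(x)\|_q.$$

**Proposition 3.** *Let $q\in\{2,3,4\}$, $r,s\in(0,\pi)$ and $t,\theta\ge0$.*

*(a) $\frac12D_q(s)\le\omega_q(s)\lesssim(1+s/\sin r)D_q(r)$. In particular, $D_q(r)>0$.*

*(b) $\mathbb P(\xi>4t)\le48e^{-t^2/2}\,\mathbb P(\xi>t)$.*

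*(c) $\mathbb E|\Delta|^qe^{\theta\xi}\lesssim e^{16\theta^2}D_q^q$, $\;D_4^4\lesssim\tau D_3^3$ and $D_2\lesssim\tau$.*

*Proof:* (a) The first bound is the triangle inequality. For $0<b\le\pi/2$, two points at distance at most $2b$ admit a third point at distance $b$ from both. So two points at distance $s$ are joined by at most $2+s/b$ steps of length exactly $b$. Rotating this chain at random gives $\omega_q(s)\le(2+s/b)\omega_q(b)$.

With probability at least $\frac16$, the angle between $u$ and $u'$ lies in $[\pi/3,\pi/2]$. Given such an angle, $z(r,u)$ and $z(r,u')$ form a uniformly distributed pair at some distance $b\in[\sin r,\pi/2]$. This proves the second bound. If $D_q(r)$ were zero, $\omega_q$ would vanish identically and $f$ would be constant.

(b) We use Lévy's isoperimetric inequality: among subsets of a sphere with a given measure, caps have the smallest neighborhoods of each radius [10, Ch. 2]. Fix $x$, and let $\zeta(u)$ be $f(z(r,u))/\tau$ minus its median. This function is $\sqrt d$-Lipschitz on $\mathbb S^{d-1}$. Let $V(b)$ be the measure of a cap of radius $b$ in that sphere, and let $\eta=t/\sqrt d$.

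If $\mathbb P(\zeta>2t)=V(b)>0$, isoperimetry gives $V(b+\eta)\le\mathbb P(\zeta>t)\le\frac12$, so $b+\eta\le\pi/2$. Integrating the $(d-2)$-th power of $\sin(a-\eta)\le\sin a\cos\eta$ over $a\in[\eta,b+\eta]$ gives
$$V(b)\le\cos^{d-2}(\eta)\,V(b+\eta)\le12e^{-t^2/2}\,\mathbb P(\zeta>t).$$
The same holds for $-\zeta$. Now $\mathbb P(\xi>4t)\le2\mathbb P(|\zeta|>2t)$, and $\mathbb P(|\zeta|>t)\le2\mathbb P(\xi>t)$ because $\zeta$ has median zero. Combine these bounds and average over $x$.

(c) Integrating the tail bound (b) gives $\mathbb E\xi^qe^{\xi^2/64}\lesssim\mathbb E\xi^q\lesssim1$. The claims follow from this, $\theta\xi\le\xi^2/64+16\theta^2$ and $\xi\le e^\xi$. $\square$

Propositions 2(c) and 3(a) reduce all radii to $r_0$:
$$D_q(r)\lesssim\sup_{s\le\min\{3r,\pi\}}\omega_q(s)\lesssim(1+T)D_q(r_0),\qquad D_q(r)\gtrsim D_q(r_0)\ \text{ on }\mathcal E.\tag{9}$$

Given $r$, the query is uniform and the directions to the samples are independent and uniform. Independently of these, $s_2,\dots,s_N$ are i.i.d. with density $hw(s)/(N-1)$. Hence, given $x$, $r$ and all directions, the indices are active independently. For $L\ge2$ and $\xi_n:=|\Delta_n|/\tau$, (7) bounds the conditional probabilities by
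$$(N-1)\,\mathbb P(n\text{ active}\mid\cdot\,)\le\frac{2h|\Delta_n|}L\,e^{2\kappa\xi_n/L}.\tag{10}$$

The last proposition describes how tight estimates fail. From here on, let
$$t:=2^{-10}\frac{\cos r_0}L,\qquad\varepsilon:=\frac{t\sin r_0}8.$$
If $1\le L\le c_0\sqrt m$ with $c_0$ small, Proposition 2(c) gives $dt^2\gtrsim m/L^2$. Thus $dt^2$ exceeds any prescribed constant when $c_0$ is small enough.

**Proposition 4.** *Let $dt^2\ge1$ and $f\ge0$. Fix $x$, a unit vector $u_0\perp x$ and a set $I\subset[0,2t]$ of length at least $t/4$. Suppose that $f(z(r_0,u))\ge\varepsilon$ whenever $\langle u,u_0\rangle\in I$. Then $\mathbb P(f_L(x)\ge\varepsilon/4)\gtrsim1$.*

*Proof:* The density of $\langle u,u_0\rangle$ at $\alpha$ is $c_{d-1}(1-\alpha^2)^{(d-3)/2}$. Hence $\mathbb P(\langle u,u_0\rangle\in I)\gtrsim t\sqrt d\,e^{-4dt^2}\ge e^{-4dt^2}$. Let $\eta=\varepsilon/(4L)$ and
$$S:=\{z(\varrho,u):r_0<\varrho\le r_0+\eta,\ \langle u,u_0\rangle\in I\}.$$
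Since $\frac12\eta\cot r_0=16t^2$, Proposition 2(b) gives $N\mu(S)\gtrsim e^{-4dt^2}(e^{8dt^2}-1)\gtrsim1$.

With probability $(1-1/N)^N\ge\frac14$, no sample lies within $r_0$ of $x$. Given this, some $x_n$ lies in $S$ with probability at least $1-e^{-N\mu(S)}$. That sample has $y_n\ge\varepsilon-\eta$ and $s_n\le\eta$, so (2) gives $f_L(x)\ge\varepsilon/4$. $\square$

We can now prove that sufficiently loose estimates always beat the NN regressor.

**Theorem 1.** *There is an absolute constant $C_0$ such that, for all $d,N\ge2$ and every $f\in\mathcal F$, the risk $R_L(f)$ is strictly increasing in $L$ on $[C_0\sqrt m,\infty]$. For finite $L$ in this range,*
$$R_\infty(f)-R_L(f)=\frac{G}{6L}\Big(1+O\Big(\frac{\sqrt m}L\Big)\Big)>0,\qquad G:=\mathbb E\big[h\,D_3(r)^3\big].$$

*Proof:* Let $L\ge8$ and condition on $r$. The conditional mean of $\sum_n\phi(s_n,\delta_n)$ is
$$h\,\mathbb E\int_0^{2|\Delta|/L}\phi(s,\delta(s))w(s)\,ds,\qquad\delta(s):=f(z(r+s,u'))-f(z(r,u)).$$
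The range of integration is admissible, since $|\Delta|\le\pi\sin r$ implies $2|\Delta|/L\le\pi-r$. By (7), $|w-1|\le ve^v$ there, with $v\le2\kappa\xi/L$. By (5) and (6), $L^2$ times this mean differs from $hD_3^3/6$ by at most a constant times
$$\frac{h\kappa}L\,\mathbb E\big[(|g|+|\Delta|)\Delta^2e^{(1+2\kappa/L)\xi}\big]\lesssim\frac{h\kappa}L(\omega_3+D_3)D_3^2\,e^{C\kappa^2/L^2}.$$
Here we used Hölder's inequality and Proposition 3(c).

The right side of (4) vanishes if $N=2$. Otherwise, by (10), $L^2$ times its conditional mean is at most a constant times
$$\frac{h^2}L\,\mathbb E\big[(|g|+|\Delta_2|)\Delta_2^2|\Delta_3|e^{2\kappa(\xi_2+\xi_3)/L}\big]\lesssim\frac{h^2}L(\omega_4+D_4)D_4^3\,e^{C\kappa^2/L^2}.$$

Now $\omega_q\lesssim(r/\sin r)D_q$ and $hD_4^4\lesssim h\tau D_3^3\lesssim\kappa TD_3^3$. Averaging over $r$, and then using (9) and $h\asymp\sqrt d\,\kappa T/\sin r$, we obtain
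$$\begin{aligned}\Big|L^2R_L'-\frac G6\Big|&\lesssim\frac1L\,\mathbb E\Big[hD_3^3\,\frac r{\sin r}\,\kappa(1+T)\,e^{C\kappa^2/L^2}\Big]\\&\lesssim\frac{\sqrt d\,D_3(r_0)^3}L\,\mathbb E\Big[\frac{Tr}{\sin^2r}\,(1+T)^4\,\kappa^2\,e^{C\kappa^2/L^2}\Big]\\&\lesssim\frac mL\cdot\frac{\sqrt d\,D_3(r_0)^3}{r_0}.\end{aligned}$$
The last step holds for $L\ge C_0\sqrt m$, by Proposition 2(d) and Hölder's inequality with exponents $\frac32,9,9,9$. The same estimates show that $G$ is finite.

On $\mathcal E$ we have $\kappa\ge\kappa(r_0)\gtrsim\sqrt m$, hence $h\gtrsim\sqrt{dm}/r_0$. By (9),
$$G\gtrsim\sqrt m\cdot\frac{\sqrt d\,D_3(r_0)^3}{r_0}>0.$$
Thus $L^2R_L'=\frac G6(1+O(\sqrt m/L))$ almost everywhere, which is positive if $C_0$ is large. Integrating in $L$ completes the proof. $\square$

The next theorem shows that the order $\sqrt m$ cannot be lowered, and determines the loss below it.

**Theorem 2.** *For every $L\ge1$ and $f\in\mathcal F$, we have $R_L(f)\le e^{Cm/L^2}R_\infty(f)$. Conversely, there is an absolute constant $c_0>0$ such that, whenever $1\le L\le c_0\sqrt m$, some $f$ with best Lipschitz constant $1$ satisfies*
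$$R_L(f)\ge e^{cm/L^2}R_\infty(f).$$

*Proof: Lower bound.* Fix $o\in X$ and define $a\in(0,\pi/2)$ by $\cot a=t/(2\sin r_0)$. Then $a\ge4\varepsilon$, $\cos a\ge2\varepsilon$ and $\varepsilon\cot a=t^2/16$. Take the cone $f(z):=(a-\rho(z,o))_+$.

Suppose $b:=\rho(x,o)\in[a,a+\varepsilon]$, so that $f(x)=0$. Let $u_0$ point from $x$ towards $o$. If $\langle u,u_0\rangle\ge t$, then $1-\cos r_0\le\sin^2r_0$ and $\cot b\le\cot a$ give
$$\cos\rho(z(r_0,u),o)\ge\cos b\cos r_0+t\sin b\sin r_0\ge\cos b+4\varepsilon\sin b\ge\cos(b-4\varepsilon).$$
Hence $f(z(r_0,u))\ge3\varepsilon$. Proposition 4 with $I=[t,2t]$ and Proposition 2(b) yield
$$R_L(f)\gtrsim\varepsilon^2\big(F(a+\varepsilon)-F(a)\big)\ge\varepsilon^2F(a)\big(e^{dt^2/64}-1\big).$$
On the other hand, both $x$ and its nearest neighbor are uniformly distributed, so
$$R_\infty(f)\le4\int f^2d\mu=8\int_0^asF(a-s)\,ds\le\frac{8F(a)}{(d\cot a)^2}\lesssim\varepsilon^2F(a).$$
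Since $dt^2\gtrsim m/L^2\ge c_0^{-2}$, the claim follows for small $c_0$.

*Upper bound.* By Theorem 1 we may assume $m/L^2\gtrsim1$, so constant factors can be absorbed into the exponential. By (9), $R_\infty=\mathbb E\,\omega_2(r)^2\asymp D_2(r_0)^2$. It therefore suffices to prove
$$\mathbb E(f_L(x)-y_1)^2\lesssim e^{Cm/L^2}D_2(r_0)^2.\tag{11}$$
For $L\ge2$, combining (3), (10), Proposition 3(c) and (9) gives
$$\mathbb E[(f_L(x)-y_1)^2\mid r]\lesssim\frac{h\tau}L\,\mathbb E\big[\Delta^2\xi e^{2\kappa\xi/L}\big]\lesssim(1+T)^3e^{C\kappa^2/L^2}D_2(r_0)^2.$$
Proposition 2(d) then gives (11) once $L$ exceeds an absolute constant $L_0$.

For $L\le L_0$, it is enough to prove (11) with each of the factors $N$ and $e^{Cd}$. The factor $N$ follows from (3), (9) and $\max_n\Delta_n^2\le\sum_n\Delta_n^2$.

For the other factor, let $W:=\max_n(|y_n-f(x)|-s_n)\in[0,r]$. By (3), $|f_L(x)-y_1|\le\frac12(|g|+W)$. Note that $F(\beta r)\le\beta^dF(r)$ for $\beta\ge1$. Given $r$, the expected number of indices with $s_n\le r$ is thus at most $1+NF(2r)\le1+2^dT$.

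If $W$ is attained at an index with $s_n>r$, the point at distance $2r$ on the path from $x$ to $x_n$ has $|f-f(x)|\ge W+r\ge r$. Then $|f-f(x)|\ge r/2$ on a ball of radius $r/2$ inside $B(x,3r)$. In this case $W^2\le r^2$ is at most $4\cdot6^d$ times the average of $(f-f(x))^2$ over $B(x,3r)$. Altogether,
$$\mathbb E[W^2\mid r]\lesssim6^d(1+T)\sup_{s\le\min\{3r,\pi\}}\omega_2(s)^2,$$
and (9) concludes the proof. $\square$

The loss is not confined to targets on which both risks are tiny. It also appears in the largest risk over the class.

**Theorem 3.** *For all $1\le L\le\infty$,*
$$\sup_{f\in\mathcal F}R_L(f)\lesssim\Big(1+\frac m{L^2}\Big)\frac{r_0^2}d,$$
*and the reverse inequality holds for $1\le L\le c_0\sqrt m$.*

*Proof:* For $L=\infty$, use $R_\infty\asymp D_2(r_0)^2\lesssim r_0^2/d$. For finite $L$, by (3), it remains to bound the mean of $\tau^2\max_{n\text{ active}}\xi_n^2$, where $\tau^2\lesssim(1+T)^2r_0^2/d$.

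Proposition 3(b) and $\xi_n\le\pi\sqrt d$ give $\mathbb E[\max_n\xi_n^2\mid r]\lesssim m$, which settles $L<2$. For $L\ge2$, split at $\xi_n=128\kappa/L$ and use (10):
$$\mathbb E\Big[\max_{n\text{ active}}\xi_n^2\,\Big|\,r\Big]\lesssim\frac{\kappa^2}{L^2}+\frac{h\tau}L\,\mathbb E\,\xi^3e^{\xi^2/64}\lesssim\frac{\kappa^2}{L^2}+\frac{\kappa T}L.$$
The upper bound follows from Proposition 2(d).

For the lower bound, fix $o\in X$ and take $f^\sigma(z):=\operatorname{dist}(\langle z,o\rangle-\sigma,\,4\varepsilon\mathbb Z)$, with $\sigma$ uniform on $[0,4\varepsilon]$. With probability at least $\frac12$, the distance $b=\rho(x,o)$ has $\sin b\ge\frac12$. Let $u_0$ point from $x$ towards $o$. Then $\langle z(r_0,u),o\rangle$ is affine in $\langle u,u_0\rangle$, with slope between $\frac12\sin r_0$ and $\sin r_0$. As $\langle u,u_0\rangle$ runs through $[0,t]$, it covers a full period of the sawtooth, on half of which $f^\sigma\ge\varepsilon$. So Proposition 4 applies for every $\sigma$.

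For each $x$, we have $f^\sigma(x)\le\varepsilon/8$ with probability $\frac1{16}$ over $\sigma$. The average of $R_L(f^\sigma)$ is therefore at least $c\varepsilon^2\gtrsim mr_0^2/(dL^2)$. $\square$

### 3.2 Additional analysis

We now turn to Euclidean domains, as considered in [9], where the boundary has to be controlled.

**Theorem 4.** *Let $X\subset\mathbb R^d$ be a convex body, with $d\ge2$.*

*(a) There is $L_X<\infty$ such that, for every $N\ge2$ and every $f\in\mathcal F$, the risk $R_L(f)$ is strictly increasing on $[L_X,\infty]$.*

*(b) There is an absolute constant $c>0$ such that, if $1\le L\le c\sqrt d$ and $N$ is large enough, some $f\in\mathcal F$ has $R_L(f)\ge e^{cd/L^2}R_\infty(f)$.*

*Proof:* Scale $X$ to unit volume, and write $F_x(r):=\mu(B(x,r))$.

(a) In this part, constants may depend on $X$, but not on $N$, $f$ or $L\ge8$. By convexity, $F_x(r)\asymp r^d$ for $r\le\operatorname{diam}X$. Choose $\ell\asymp N^{-1/d}$ with $6\ell\le\operatorname{diam}X$ and $F_x(10\ell)\le1/N$ for all $x$.

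*Step 1: increments.* For $z,z'\in X$, put $\Delta=f(z')-f(z)$ and $\chi=\mathbf 1\{\operatorname{dist}(z',\partial X)\le2|\Delta|/L\}$. Let $J(b)$ and $J_\partial(b)$ be the integrals of $|\Delta|^3$ and $|\Delta|^3\chi$ over the pairs with $\rho(z,z')\le b$. Let $J^\circ$ be the integral of $|\Delta|^3$ over $\ell\le\rho(z,z')\le5\ell$. We claim that
$$J(b)\lesssim(b/\ell)^d(1+b/\ell)^3J^\circ,\qquad J_\partial(b)\lesssim J(2b)/L.\tag{12}$$
For $b\le\ell$, apply the triangle inequality through a third point of $X$ at distance between $2\ell$ and $4\ell$ from $z$, and average over these points. They have volume at least $c\ell^d$, which gives the first bound. Passing through midpoints gives $J(2b)\le2^{d+3}J(b)$, which extends it to all $b$. In particular $J^\circ>0$.

For the second bound, fix $z$ and a dyadic number $v$. Cover the set $\{z':\rho(z,z')\le b,\ v\le|\Delta|<2v\}$ by balls $B$ of radius $v/2$, centered in the set and with bounded overlap. On $B\cap X$ we have $|\Delta|\asymp v$ and $\rho(z,z')\le2b$. This convex set has volume at least $cv^d$ and surface area $O(v^{d-1})$. Hence only a fraction $O(1/L)$ of it lies within $4v/L$ of $\partial X$. Summing over the balls and over $v$, and integrating in $z$, proves (12).

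*Step 2: expansion.* On triples $x$, $z=x+ru$, $z'=x+ru'$ of points of $X$, where $u,u'$ are unit vectors, consider the measure
$$dM=N(N-1)(1-F_x(r))^{N-2}\,r^{2d-2}\,dx\,dr\,du\,du'.$$
Here $du$ and $du'$ denote surface measure. This measure is symmetric in $z,z'$. Extend $f$ to a $1$-Lipschitz function on $\mathbb R^d$. In polar coordinates, with $g=f(z)-f(x)$,
$$\mathbb E\sum_n\phi(s_n,\delta_n)=\iint\phi\big(s,f(z'+su')-f(z)\big)\,(1+s/r)^{d-1}\mathbf 1\{z'+su'\in X\}\,ds\,dM.$$
Only $s\le2|\Delta|/L\le4r/L$ matters, and there the weight multiplying $\phi$ is $1+O(1/L+\chi)$. A second active sample must lie in a shell of volume $O(r^d/L)$. Therefore (4)–(6) give, with $G:=\int|\Delta|^3dM$,
$$\Big|L^2R_L'-\frac G6\Big|\lesssim\int(|g|+|\Delta|)\Delta^2\Big(\frac1L+\chi\Big)dM'.\tag{13}$$
Here $M'$ is $M$ with $N(N-1)(1-F_x(r))^{N-2}$ replaced by $N^2e^{-cNr^d}$.

*Step 3: comparison.* Let $H$ be the bisector hyperplane of $z,z'$. By the coarea formula, the density of $(z,z')$ under $M$ is
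$$N(N-1)\int_{H\cap X}(1-F_x(r))^{N-2}\,\frac r{\rho(z,z')}\,d\mathcal H^{d-1}(x),\tag{14}$$
and likewise under $M'$. On $H$, the radius $r$ is at least $\rho(z,z')/2$ and at least the distance from $x$ to the midpoint. So the density under $M'$ is $O(K(\rho(z,z')))$, where $K(b):=Nb^{-1}e^{-cNb^d}$. The density of $(x,z)$ under $M'$ is $O(N^2r^{d-1}e^{-cNr^d})$, which is also $O(K(r))$ after decreasing the constant in $K$.

Sum (12) against $K$ over $b=2^j\ell$, $j\in\mathbb Z$. The series converges because $d\ge2$, and we get
$$\int(|g|^3+|\Delta|^3)\,dM'\lesssim\frac{NJ^\circ}\ell,\qquad\int|\Delta|^3\chi\,dM'\lesssim\frac{NJ^\circ}{\ell L}.$$
By Hölder's inequality, the right side of (13) is $O(L^{-2/3}NJ^\circ/\ell)$.

Finally, let $\ell\le\rho(z,z')\le5\ell$. Shrinking a fixed inscribed ball towards the midpoint of $z,z'$ gives a ball in $X$ of radius $c\ell\le\ell$, centered within $\ell/2$ of that midpoint. Take its convex hull with whichever of $z,z'$ lies on the opposite side of $H$. This hull contains a ball of radius $c\ell/2$ centered on $H$, on which $r\le10\ell$. So (14) is at least $cN^2\ell^{d-1}\asymp N/\ell$, and $G\gtrsim NJ^\circ/\ell$. Thus $L^2R_L'=\frac G6(1+O(L^{-2/3}))$, which proves (a).

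(b) Constants are again absolute. Let $r_0$ be the radius of a Euclidean ball of volume $1/N$, and put $t=2^{-10}/L$, $\varepsilon=tr_0/8$ and $a=2r_0/t$. Take $f=(a-\rho(\cdot,o))_+$ for an interior point $o$. For large $N$, all the balls involved lie inside $X$.

Proposition 4 holds with $z(\varrho,u)=x+\varrho u$ and the same proof, since $(1+\eta/r_0)^d\ge e^{8dt^2}$. Let $b=\rho(x,o)\in[a,a+\varepsilon]$ and let $u_0$ point towards $o$. For $\langle u,u_0\rangle\ge t$,
$$\rho(x+r_0u,o)^2\le b^2+r_0^2-2btr_0\le(b-4\varepsilon)^2.$$
As $\varepsilon/a=t^2/16$, we get $R_L\gtrsim\varepsilon^2F_o(a)(e^{dt^2/64}-1)$.

The density of the nearest neighbor at $z$ is $N\int_X(1-F_x(\rho(x,z)))^{N-1}dx$. For $z$ near $o$, queries in a small fixed ball around $z$ contribute at most $1$, and the others contribute $o(1)$ as $N\to\infty$. Hence $R_\infty\le6\int f^2d\mu\le12F_o(a)a^2/d^2\lesssim\varepsilon^2F_o(a)$, and (b) follows. $\square$

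In one variable, neither a safety factor nor random sampling is needed.

**Theorem 5.** *If $X$ is an interval, then for every dataset, every $f\in\mathcal F$ and $1\le L<L'\le\infty$,*
$$\|f_{L'}-f\|_2^2\ge\|f_L-f\|_2^2+\|f_{L'}-f_L\|_2^2.$$

*Proof:* As observed in [9], only the samples adjacent to $x$ matter, and all the regressors agree outside the hull of the data. Consider two consecutive samples, say with increasing labels. By (1), $f_L$ is the line of slope $L$ through their midpoint, clipped at the two labels.

The difference $f_{L'}-f_L$ is supported on this ramp, odd about the midpoint, and nonnegative to its right. On the ramp, $f_L-f$ is nondecreasing. Hence $\int(f_{L'}-f_L)(f_L-f)\ge0$ on each gap, and expanding the square proves the claim. $\square$

## 4 Discussion

There is no conflict with the optimality of NSM in [1–3]. There, the adversary chooses the target after seeing the sample locations and the query. Here, the target is fixed first, and Theorem 3 shows that the exact constant is then suboptimal by a factor of order at least $\min\{d,\log N\}$.

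Two effects compete. Replacing the jumps of the NN model by ramps reduces the error, as expressed by (6). However, the ceiling and the floor are extreme values. In high dimension many samples are almost as close as the nearest one, and a tight estimate lets the most atypical label among them move the prediction. Proposition 4 captures this second effect.

The guaranteed interval and the point prediction therefore call for different constants. One can compute the interval with a tight constant, compute $f_L$ with a loose one, and clip $f_L$ to the interval. The interval contains $f(x)$, so clipping cannot increase the error and the dominance over NN is preserved.

The results assume noiseless labels and uniform sampling, and the absolute constants have not been optimized. The unfavorable targets depend on $d$, $N$ and $L$. For convex bodies we have shown $c\sqrt d\le L_X<\infty$, but have not determined how $L_X$ depends on the shape of $X$.

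## 5 Numerical example

Explicit exponents can be computed, without simulation, for a single rectified linear unit on $\mathbb S^d$. Let $f(z)=(\langle z,o\rangle-b/\sqrt d)_+$ with $b=\theta\sqrt{2\log N}$ and $\theta>0$.

Fix $N$ and let $d\to\infty$. Before relabeling, the pairs $\sqrt d\,(\langle x_n,o\rangle,\ \pi/2-\rho(x,x_n))$ converge in law to independent standard normal pairs $(Z_n,Z_n')$. By (2), $2\sqrt d\,f_L(x)$ is bounded below by a variable converging in law to
$$\max_n(Z_n+LZ_n')-L\max_nZ_n'-b.$$
As $N\to\infty$, this equals $(\sqrt{1+L^2}-L-\theta+o(1))\sqrt{2\log N}$ in probability. Meanwhile $f(x)=0$ with probability at least $\frac12$, and
$$\limsup_{d\to\infty}dR_\infty\le4\,\mathbb E(Z_1-b)_+^2\le2N^{-\theta^2}.$$
Hence $R_L/R_\infty\ge N^{\theta^2}$ for any $\theta<\sqrt{1+L^2}-L$, once $N$ and then $d$ are large. The limiting exponents decay like $1/(4L^2)$, in agreement with Theorem 2.

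| Safety factor $L$ | 1 | 2 | 4 | 16 |
|---|---|---|---|---|
| $(\sqrt{1+L^2}-L)^2$ | 0.172 | 0.056 | 0.015 | 0.001 |

## 6 Conclusion

On the sphere, a safety factor of order $\sqrt{\min\{d,\log N\}}$ is necessary and sufficient for NSM to beat its nearest neighbor limit on every Lipschitz target. Below that order the risk ratio can be exponentially large, and we have determined its exponent up to absolute constants. On convex bodies, a single factor serves all targets and sample sizes, and it must grow with the dimension. In the univariate case, tightening a valid estimate never increases the mean squared error.
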